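# A Short Analysis of the Castro–Gavaldà Learner for Probabilistic Deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Gavaldà (ICGI 2008) proposed a state-merging algorithm for learning Probabilistic Deterministic Finite Automata (PDFA) from one fixed sample, without being told the distinguishability of the target. We give a short, self-contained proof of their main theorem, with the same statistical test, sample bound and conclusions. The proof studies an ideal run that makes no tests, and shows that on a typical sample the algorithm repeats that run step by step. One detail of the algorithm must be pinned down: which candidate node is merged next. The theorem holds for every rule based on the current graph and the sizes of the candidates. If the original wording is read as selecting the candidate by empirical distance, the theorem is false, and we give a counterexample. For that rule, our proof applies when every stage has a fresh sample.

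## 1 Introduction

### 1.1 Context

State-merging algorithms build the graph of a PDFA one transition at a time. They compare multisets of suffixes to decide whether a transition leads to a known state or to a new one. Ron *et al.* [10] proved a PAC guarantee for acyclic targets in terms of the distinguishability $\mu$ of their states. Clark and Thollard [5] covered cyclic targets with bounded expected string length, and Palmer and Goldberg [9] simplified the method by replacing the Kullback–Leibler divergence with the variation distance.

The algorithm `Learner` of Castro and Gavaldà [4] does not take $\mu$ as input, and it reads the same $N$ examples in all its stages. Their main result, Theorem 9 in [4], says that if $N$ exceeds an explicit bound $N_0$, then `Learner` probably finds all the frequently used structure of the target, with accurate statistics. Later analyses treat modified algorithms. Balle *et al.* give a formulation by statistical queries and an adaptive variant with a better sample bound [1]. They also give a streaming version [2], where empirical distances are controlled by Vapnik–Chervonenkis bounds. Baumgartner and Verwer [3] analyze another streaming learner. For `Learner` and $N_0$ themselves, the only argument we know is the one in [4].

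That argument has two lemmas on the test, five on the errors a stage can make, and an induction over stages. Three of the lemmas and the induction are left to the reader. It also treats the suffixes collected in a stage as independent draws from a target state. This needs justification, because the graph that collects them was computed from the same examples.

### 1.2 Our Results

We replace the stage-by-stage probabilistic analysis by a single event, which does not mention the test. Consider an *ideal run* that knows which target state each node stands for. Its graph is correct by construction, and it never inspects the contents of its multisets, so each multiset really is an independent sample. The proof has three steps.

1. An independent sample is close to its source on all strings and prefixes (Lemma 2).
2. Hence, with probability at least $1-\delta$, all the multisets of the ideal run are accurate (Lemma 3).
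3. In that case `Learner` reproduces the ideal run (Lemma 4). This step is deterministic.

The result, Theorem 5, has exactly the bound $N_0$ of [4]. The only outside tools are Markov's inequality and binomial tail bounds.

There is one qualification. The merge step in [4] chooses a candidate and a safe node "having smallest distinguishability on the empirical distributions". We apply the minimization to the safe node, and let the candidate be selected by any rule that sees only the graph and the multiset sizes. Minimizing over both is arguably the more literal reading, but Section 5 shows that the theorem is then false. Remark 6 proves it for that reading when stages use independent samples, as the argument in [4] implicitly assumes.

Several ingredients are borrowed. Counting the examples that leave the graph goes back to [5]. From [4] we take the summation of errors over multiset sizes and the use of Markov's inequality to bound the number of prefixes. Comparison with an idealized process is a standard device, and the query formulation in [1] likewise separates graph construction from estimation. Sharper bounds in the spirit of Lemma 2, for single outcomes rather than prefixes, appear in [7].

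## 2 Preliminaries

Our notation is close to that of [4]. The target is a PDFA $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0\rangle$. In state $q$ it emits $\sigma\in\Sigma\cup\{\xi\}$ with probability $\gamma(q,\sigma)$. It stops if $\sigma=\xi$ and otherwise moves to $\tau(q,\sigma)$. Let $D_q$ be the distribution on $\Sigma^\star$ generated from $q$. The sample is a sequence of $N$ independent examples from $D_{q_0}$. We assume that $|Q|\le n$ and that every $D_q$ has expected length at most $L$. Throughout, $L\ge1$ and $0<\epsilon,\delta<1$.

For a multiset $S$ of strings, $\hat S$ is its empirical distribution. Prefixes are counted with multiplicity and include the empty word $\lambda$, so a string $x$ has $|x|+1$ of them. Let $\mathcal B$ be the family of all sets $\{x\}$ and $x\Sigma^\star$ with $x\in\Sigma^\star$, and put

$$d(D,D')=\sup_{B\in\mathcal B}|D(B)-D'(B)|.$$

This metric is the maximum of the distances called $L_\infty$ and $\mathrm{pref}L_\infty$ in [4].

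**Definition 1.** *For $0<\mu\le1$, the PDFA $A$ is* $\mu$-distinguishable *if $d(D_q,D_{q'})\ge\mu$ whenever $q\ne q'$.*

If $X$ is binomial with parameters $m$ and $p$, and $r\ge0$, the bounds of Hoeffding [6] and Chernoff [8, Chapter 4] state that

$$\Pr[|X/m-p|\ge r]\le2e^{-2mr^2},\qquad \Pr[X\le mp/2]\le e^{-mp/8},\qquad \Pr[X>2mp]\le e^{-mp/3}.$$

## 3 Description of the Algorithm

The algorithm and its constants are those of [4]. With $\Lambda=\log(4(L+1)(|\Sigma|+1)/\epsilon)$, let

$$\epsilon_1=\frac{\epsilon^2}{16(|\Sigma|+1)(L+1)^2},\qquad \epsilon_2=\frac{\epsilon}{4n(n+1)L(L+1)\Lambda},\qquad \epsilon_5=\frac{\epsilon}{4|\Sigma|(n+1)L(L+1)\Lambda},$$

$$\epsilon_0=\frac{\epsilon_2\epsilon_5}{n|\Sigma|(L+1)},\qquad \delta_0=\frac{\delta}{n^2|\Sigma|+3n|\Sigma|+n}.$$

All five lie in $(0,1)$. We also write $\kappa=4\pi^2/3$ and $M=\lfloor\epsilon_0N/2\rfloor+1$. Note that $M\le N$.

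A state is *frequent* if an example visits it with probability greater than $\epsilon_2/(L+1)$. A transition $(q,\sigma)$ is *frequent* if $q$ is frequent and $\gamma(q,\sigma)>\epsilon_5$. A multiset is *$\epsilon_1$-good* for $q$ if, for every $\sigma\in\Sigma\cup\{\xi\}$, the fraction of its strings $x$ such that $x\xi$ begins with $\sigma$ differs from $\gamma(q,\sigma)$ by less than $\epsilon_1$.

The goal is a rooted, edge-labelled graph $G$, with a multiset $S_v$ at each node $v$, meeting four requirements.

1. $G$ is isomorphic to a subgraph of $A$, with labels preserved and the root sent to $q_0$.
2. This subgraph contains every frequent state.
3. It contains every frequent transition.
4. If $v$ represents a frequent state, then $S_v$ is $\epsilon_1$-good for that state.

In [4], such a graph is turned into a hypothesis of small Kullback–Leibler divergence by the completion and smoothing procedure of [5]. That step lies outside the main theorem, and we leave it unchanged.

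The nodes of $G$ are called *safe* and are named by strings. Initially there is only the root $\lambda$, and $S_\lambda$ is the whole sample. `Learner` then runs at most $n|\Sigma|+1$ stages of the following form.

**Creating candidates.** Discard any earlier candidates. For every safe node $w$ and letter $\sigma$ such that $w$ has no outgoing $\sigma$-edge, create a *candidate* $u=w\sigma$. Its multiset $S_u$ is empty and its list $L_u$ contains all safe nodes. The candidate is *important* once $|S_u|>\epsilon_0N/2$, that is, once $|S_u|\ge M$.

**Reading the sample.** Follow each example in turn through $G$ from the root. If it leaves $G$ through a candidate $u$, add the remaining suffix to $S_u$, and delete from $L_u$ every $v$ with

$$d(\hat S_u,\hat S_v)>t_{u,v}:=\sqrt{\frac{2}{\min(m_u,m_v)}\ln\frac{\kappa\, m_u^2(s_u+s_v)}{\delta_0}}.$$

Here $m_u,m_v$ are the sizes of $S_u,S_v$, and $s_u,s_v$ are their numbers of prefixes. If $u=w\sigma$ is now important and $L_u$ is empty, *promote* it. It becomes a safe node, entered by a $\sigma$-edge from $w$, and joins the lists of the remaining candidates. Its multiset no longer changes.

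**Merging or stopping.** This step is taken only if the stage had no promotion. If no candidate is important, return $G$. Otherwise select an important candidate $u=w\sigma$ and *merge* it with the $v\in L_u$ minimizing $d(\hat S_u,\hat S_v)$, by adding a $\sigma$-edge from $w$ to $v$.

A rule for selecting $u$ is *blind* if it is a function of the current graph and the sizes of the multisets. Examples are taking the largest candidate, or the first important one in lexicographic order. The *joint rule* instead minimizes $d(\hat S_u,\hat S_v)$ over both $u$ and $v\in L_u$.

## 4 Analysis

We begin with a deviation bound. The family $\mathcal B$ is infinite, but its members have finite total probability, so a union bound works if each one is charged in proportion to its probability.

**Lemma 2.** *Let $S$ consist of $m$ independent draws from a distribution $D$ of expected length at most $L$. For $r\ge1/m$,*

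$$\Pr[d(\hat S,D)>r]\le\frac{4e^4(L+2)}{r}\,e^{-2mr^2}.$$

*Proof.* We may assume $r\le1$. Fix $B\in\mathcal B$ with $p=D(B)>0$, and let $E$ be the event $|\hat S(B)-p|>r$. On $E$ we have $r<p+\hat S(B)$. So, by symmetry among the draws $x_1,\dots,x_m$,

$$r\Pr[E]\le\mathbb E\big[(p+\hat S(B))\mathbf 1_E\big]=p\,\big(\Pr[E]+\Pr[E\mid x_1\in B]\big).$$

Conditioning on $x_1\in B$ amounts to replacing one draw, which moves $\hat S(B)$ by at most $1/m$. By Hoeffding's bound, both probabilities on the right are at most $2e^{-2m(r-1/m)^2}\le2e^4e^{-2mr^2}$. Now sum over $B$, using $\sum_{B}D(B)=1+\mathbb E[|x_1|+1]\le L+2$. ∎

For the rest of the section, $A$ is $\mu$-distinguishable, the selection rule is blind, and $N>N_0$, where

$$N_0=\max\left(\frac{16}{\epsilon_0\mu^2}(3e\,\ell_1+\ell_2),\ \frac{8}{\epsilon_0\epsilon_1^2}\ln\frac{2(|\Sigma|+1)}{\delta_0}\right),\qquad \ell_1=\ln\frac{48}{\epsilon_0\mu^2},\quad \ell_2=\ln\frac{4\kappa L}{\delta_0^2}.$$

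This is the bound in [4]. It gives

$$\mu^2M>24e\,\ell_1+8\ell_2, \tag{1}$$

$$M>\frac{\epsilon_0N}{2}>\frac4{\epsilon_1^2}\ln\frac{2(|\Sigma|+1)}{\delta_0}. \tag{2}$$

The *state of* a node or candidate $u$ is $\tau(q_0,u)$, and $D_u$ is the distribution of that state. Candidates for which it is undefined stay empty and can be ignored.

The **ideal run** creates, fills and selects candidates, and stops, by the same rules as `Learner`. It has no lists and no tests. It promotes a candidate at the moment its size reaches $M$, provided its state has no node in $G$. It merges a selected candidate with the node of its state. That node exists, since otherwise the candidate would have been promoted.

The graph of the ideal run always meets requirement 1. Every stage but the last adds a transition of $A$. So the run stops within $n|\Sigma|+1$ stages, and only the first $n|\Sigma|$ stages can have candidates.

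Define

$$r_m=\sqrt{\frac1{2m}\ln\frac{\kappa\, m^2M}{\delta_0}}.$$

Since $\kappa>e^2$, this decreases with $m\ge1$ and is at least $m^{-1/2}$. Call the sample *typical* if the following hold.

- **(a)** Throughout the ideal run, every nonempty multiset satisfies $d(\hat S_u,D_u)\le r_{|S_u|}$.
- **(b)** In the ideal run, the multiset of every safe node is $\epsilon_1$-good for its state.
- **(c)** The sample has at most $2LN/\delta_0$ prefixes.
- **(d)** Every frequent state and every frequent transition is used by more than $n|\Sigma|\epsilon_0N/2$ examples.

**Lemma 3.** *The sample is typical with probability at least $1-\delta$.*

*Proof.* Fix a stage number $k$ and a transition $(q,\sigma)$. Cut each example just after its first use of $(q,\sigma)$, into a *head* and a *tail*. An example that never uses the transition is all head. Given all the heads, the tails are independent draws from $D_{\tau(q,\sigma)}$, since the future output of $A$ depends only on its current state.

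Until $(q,\sigma)$ enters $G$, no example is followed beyond its head. The ideal run decides from states and sizes alone, so up to that time all its decisions are functions of the heads. The heads therefore determine which examples feed the candidate for $(q,\sigma)$ in stage $k$, and what these examples contribute is their tails. Thus, given the heads, this candidate receives a fixed number of independent draws from the distribution of its state.

Apply Lemma 2 to each initial segment of these draws. The probability that the candidate violates (a) is at most

$$\sum_{m\ge1}4e^4(L+2)\sqrt m\,\frac{\delta_0}{\kappa m^2M}\le\frac{51(L+2)\delta_0}{M}\le\frac{\delta_0}{2|\Sigma|}.$$

Here we used $4e^4/\kappa<17$, $\sum m^{-3/2}<3$, and $M>1024(|\Sigma|+1)^2(L+1)^4$, which follows from (2). If promoted, the candidate keeps its first $M$ draws. By Hoeffding's bound and (2), it violates (b) with probability at most $2(|\Sigma|+1)e^{-2M\epsilon_1^2}\le\delta_0/(2|\Sigma|)$.

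Both estimates also hold for the root, whose multiset consists of $N\ge M$ independent draws. There are at most $(n|\Sigma|)^2$ choices of stage and transition, so (a) or (b) fails with probability at most $(n^2|\Sigma|+1)\delta_0$.

The expected number of prefixes is at most $(L+1)N\le2LN$. By Markov's inequality, (c) fails with probability at most $\delta_0$.

An example uses a given frequent state or transition with probability greater than $\epsilon_2\epsilon_5/(L+1)=n|\Sigma|\epsilon_0$. By Chernoff's bound and (2), each of these at most $n+n|\Sigma|$ objects violates (d) with probability at most $e^{-\epsilon_0N/8}\le\delta_0^2$.

The total is at most $(n^2|\Sigma|+n|\Sigma|+n+2)\delta_0\le\delta$. ∎

**Lemma 4.** *On a typical sample, `Learner` has the same graph and multisets as the ideal run at every step.*

*Proof.* Consider the test on the multisets of a candidate $u$ and a safe node $v$ of the ideal run. Note that $s_v\ge m_v\ge M$. We show two facts.

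*(i) If $u$ and $v$ have the same state, the test keeps $v$.* Indeed, with $m=\min(m_u,m_v)$, property (a) gives $d(\hat S_u,\hat S_v)\le2r_m\le t_{u,v}$.

*(ii) If their states differ and $m_u=M$, the test deletes $v$.* Here (a) gives $d(\hat S_u,\hat S_v)\ge\mu-2r_M$, so it suffices to prove $t_{u,v}+2r_M<\mu$. By (c), $s_u+s_v\le4LN/\delta_0<8LM/(\epsilon_0\delta_0)$. Therefore

$$\begin{aligned}M(t_{u,v}+2r_M)^2&\le2Mt_{u,v}^2+8Mr_M^2\\&\le24\ln M+4\ln\frac{2\kappa}{\epsilon_0}+4\ln\frac{4\kappa L}{\delta_0^3}\\&\le\left(\frac{\mu^2M}{4}+24\ell_1\right)+4\ell_1+6\ell_2\\&<\mu^2M.\end{aligned}$$

The third line uses $\ln x\le x/2$ at $x=\mu^2M/48$, and the last uses (1).

Now suppose the two runs have agreed so far, so that (i) and (ii) apply to all tests made so far. If the state of $u$ has a node $v$, then $v$ was put in $L_u$ and remains there by (i), so neither run promotes $u$. If its state has no node when $|S_u|$ reaches $M$, then (ii) empties $L_u$, and both runs promote $u$ at that moment.

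In a stage without promotions, (i) and (ii) leave in the list of each important candidate exactly the node of its state. The blind rule sees the same graph and sizes in both runs. So they make the same merge, or both stop. ∎

The main theorem of [4] now follows.

**Theorem 5.** *Let the target be $\mu$-distinguishable and let $N>N_0$. With probability at least $1-\delta$, `Learner` with any blind selection rule returns a graph meeting requirements 1–4.*

*Proof.* By Lemmas 3 and 4, it suffices to consider the ideal run on a typical sample. Requirement 1 holds by construction and requirement 4 by (b).

In the last stage $G$ does not change, so every example that leaves $G$ feeds a candidate. There are at most $n|\Sigma|$ candidates and none is important. Hence at most $n|\Sigma|\epsilon_0N/2$ examples leave $G$. Any example that uses a state or transition missing from $G$ must leave it, so (d) gives requirements 2 and 3. ∎

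**Remark 6.** Suppose every stage reads $N$ fresh examples, the root keeping those of the first. Then the theorem also holds for the joint rule.

Let the ideal run select the important candidate closest to the node of its own state, breaking ties as `Learner` does. This is the joint rule's choice when the lists are the singletons found in Lemma 4. In Lemma 3, condition also on the samples of the stages before $k$. The only decisions made while reading the $k$th sample are promotions, which again depend only on its heads. Finally, require (c) of the first $n|\Sigma|$ samples and (d) of all $n|\Sigma|+1$. Since $(n|\Sigma|+1)\delta_0\le1$, the failure probability is at most $(n^2|\Sigma|+2n|\Sigma|+n+1)\delta_0\le\delta$.

## 5 A Counterexample for the Joint Rule

This section is not needed for Theorem 5. It shows that, with a single sample, the selection rule has to be restricted. The joint rule favors candidates whose suffixes happen to look alike, and the bias accumulates at a later transition.

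**Proposition 7.** *Let $\epsilon=1/2$, $\delta=1/4$ and $\mu=1/3$. There are $\mu$-distinguishable targets $A_h$ on which `Learner`, with the joint rule and one sample of size $N=\lfloor N_0\rfloor+1$, violates requirement 1 with probability at least $3/4-o(1)$ as $h\to\infty$.*

*Proof. The target.* Take $\Sigma=\{0,1,\#,a,b,c\}$, $n=2^{h+1}$ and $L=3h$. Then $\epsilon_0\le16^{-h}$, $N=2^{\Theta(h)}$ and $M=\Theta(h^5)$. Put $\alpha=M^{-2}$ and $\beta=3^h\epsilon_0\le(3/16)^h$. The $n$ states are $q_0$, $p$, and a pair $y_w,z_w$ for each binary word $w$ with $|w|<h$.

- State $q_0$ emits $a$, $b$, $c$ with probabilities $1-\alpha-\beta$, $\alpha$, $\beta$. It moves to $z_\lambda$ on $a$ or $b$, and to $y_\lambda$ on $c$.
- State $y_w$ emits $0$, $1$, $\#$ with probability $1/3$ each, moving to $y_{w0}$, $y_{w1}$, $z_w$ respectively. For $|w|=h$, the name $y_w$ stands for $p$.
- State $z_{\sigma w}$ emits $\sigma$ and moves to $z_w$. State $z_\lambda$ stops.
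- State $p$ emits $a$ and moves to $q_0$. Call this transition $g$.

Let $h$ be large. The states $q_0,p,y_w,z_w$ generate the strings $a,aa,\#w,w$ respectively, each with probability at least $1/3$, and in each case no other state can generate that string. So $A_h$ is $1/3$-distinguishable. From any state, at most $2h$ letters are emitted before stopping or reaching $q_0$. From $q_0$ the expected length is at most $(1+2h\beta)/(1-\beta)\le2$. So $L$ is a valid bound.

*A likely event.* For $w\in\{0,1\}^h$, let $f_w$ be the last transition on the path $cw$, which enters $p$. Let $T_w$ be the multiset of suffixes following $cw$ in the examples that begin with it. Its size is binomial with mean $\epsilon_0N$. By Chernoff's bounds, with probability $1-o(1)$ we have $M\le|T_w|\le4M$ for all $w$.

Call $f_w$ *pure* if every string in $T_w$ is $aa$. Each $f_w$ is impure with probability at most $\epsilon_0N(\alpha+\beta)=o(1)$. By Markov's inequality, at least half are pure with probability $1-o(1)$.

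Consider the ideal run, for any fixed blind rule, at the start of its first stage without promotions. If all $|T_w|\ge M$, it has promoted every $y_w$ and $p$. Its graph then contains exactly one transition $f_{w_0}$ into $p$, and does not contain $g$. Cut the examples at their first use of $g$, as in Lemma 3. The heads determine $w_0$ and all the sizes $|T_w|$. Given heads for which these sizes lie in $[M,4M]$, the transition $f_{w_0}$ is impure with probability at most $4M(\alpha+\beta)=o(1)$.

So, with probability at least $3/4-o(1)$, the sample is typical, all $|T_w|\ge M$, and at least half of the $f_w$ are pure, including $f_{w_0}$. Fix such a sample.

*The failure.* The selection rule plays no part before the first merge. By Lemma 4, `Learner` therefore reaches the graph just described. The multiset at $p$ contains only copies of $aa$. By (a), the string $a$ has frequency at most $1-\alpha+r_N\le1-\alpha/2$ at the root.

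Suppose the final graph meets requirement 1. Then so do all intermediate graphs. Consider a stage starting with $g$ absent and with only pure transitions $f_w$ present. The candidate for a missing $f_w$ receives exactly $T_w$, and the candidate for $g$ receives only copies of $a$.

If some pure $f_w$ is missing, its candidate is important and stays at distance $0$ from the node of $p$. So `Learner` does not stop, and any merge it makes is at distance $0$. That merge cannot add an impure $f_w$, whose candidate is at positive distance from $p$. Nor can it add $g$, whose candidate is at positive distance from the root. Since each such stage adds an edge, some stage starts with all pure $f_w$ present and $g$ absent.

In that stage the candidate $u$ for $g$ receives at least $2^{h-1}$ copies of $a$ and nothing else. Consider the tests after the last copy. By (c), the logarithm in each threshold is $O(h)$. The distance to the root is at least $\alpha/2=\Theta(h^{-10})$, against a threshold of $O(\sqrt{h/2^h})$. The distance to any other safe node is $1$, because no other state generates $a$, against a threshold of $O(\sqrt{h/M})=o(1)$. So $L_u$ is emptied and $u$ is promoted. This creates a second node for $q_0$, a contradiction. ∎

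## 6 Conclusions

The guarantee for `Learner` follows from one deviation bound, applied to a run that makes no tests. The same sample can serve every stage, with no increase in $N_0$, because the suffixes following a transition do not influence that run until the transition is added. Selecting candidates by size preserves this property, while selecting them by empirical distance can destroy it. Our counterexample concerns only the joint rule in the algorithm of [4], and makes no claim about the later algorithms in [1, 2, 3].
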